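# Smoothed Sample Complexity of Skeleton Recovery Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for linear Gaussian systems with correlated errors can search over ancestral, arid, or bow-free graphs. In each class, generic distributions identify the skeleton. We determine how many samples recovery takes in a smoothed model. An adversary chooses a graph on $d$ vertices, possibly dense, and parameters in a small fixed neighborhood of independence. Each parameter is then perturbed by uniform noise of size $d^{-C}$, for any fixed $C\ge60$. The minimax sample size for exact skeleton recovery is $16^d$, up to polynomial factors, for ancestral graphs, $d^{(6+o(1))d}$ for arid graphs, and $2^{(1+o(1))d^2}$ for bow-free graphs. Approximate recovery is also slow. For $n$ between a polynomial in $d$ and $2^{d/16}$, the minimax number of wrong adjacencies is $\Theta(d^2/\log n)$ in all three classes. For bow-free graphs this persists up to $n=2^{d^2/1000}$. The lower bounds hold for every procedure, and the global optimum of a penalized likelihood attains them.

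## 1 INTRODUCTION

Acyclic directed mixed graphs (ADMGs) describe causal systems with unmeasured confounders. Bhattacharya et al. (2021) give differentiable constraints that let one optimizer search any of three nested classes of ADMGs: ancestral, arid, and bow-free. Larger classes express more equality restrictions. They show that, for ancestral and arid graphs, the global optimum of the Bayesian Information Criterion (BIC) is consistent. They also observe that the skeleton can be recovered even when orientations cannot. These guarantees are asymptotic. We ask how far any method could improve on them in finite samples, and how the answer depends on the class.

Faithfulness alone gives no finite answer, since a faithful distribution can be arbitrarily close to an unfaithful one (Robins et al., 2003). We therefore perturb the parameters at random, following the smoothed analysis of Spielman and Teng (2004) and its minimax version in Chen et al. (2016). We take the perturbation to be inverse polynomial and the total dependence at each vertex to be small, and we assume no sparsity. In this model the logarithm of the sample size needed for the skeleton has order $d$, $d\log d$, and $d^2$ in the three classes. We find the leading constant in each case. We also show that, over an exponentially long range of $n$, the number of wrong adjacencies decays only like $1/\log n$.

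The closest earlier results are of two kinds. Uhler et al. (2013) show that random Gaussian DAG models often violate strong faithfulness. This limits methods based on partial correlation tests, but is not a bound on all procedures. Evans (2020) shows that graphical models can be tangent to high order, so that orienting an edge at the end of a long discriminating path takes very large samples. The two graphs in that construction have the same skeleton. Other work gives polynomial minimax bounds for DAGs under assumptions such as equal error variances (Gao et al., 2022). Asiaee et al. (2026) bound the weakest detectable correlation in mixed graphs with a fixed number of variables. We know of no earlier superpolynomial lower bound for adjacencies under generic parameters, or separation of the three classes by sample complexity.

Our proofs use the recursive identification of bow-free models (Brito and Pearl, 2002), constraints written as residual covariances (van Ommen and Mooij, 2017), and the peeling of arid graphs (Tian and Pearl, 2002; Shpitser et al., 2018). The main step of the lower bound is a continuous form of the leftover hash lemma (Impagliazzo et al., 1989), which Impagliazzo and Naor (1996) applied to subset sums.

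Section 2 gives an example and Section 3 defines the model. Section 4 states the minimax results, and Section 5 describes a score that attains them. Proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Suppose an analyst wants to know whether two genes $u$ and $w$ are adjacent. She also measures $m$ other genes, standardized and mutually uncorrelated. Gene $i$ has covariance $x_i$ with $u$ and $y_i$ with $w$. Each is confounded with $w$. Those in an unknown set $P$ regulate $u$, and the rest are confounded with $u$. If $u$ and $w$ are not adjacent, then

$$\Sigma_{uw}=\sum_{i\in P}x_iy_i .$$

If she knew $P$, she could test this equation. As it is, she must compare $\Sigma_{uw}$ with $2^m$ subset sums. For typical $x$ and $y$, these fill the middle of their range at a spacing of roughly $2^{-m}$. Until her standard error $n^{-1/2}$ falls below that spacing, some set $P$ explains the data whether or not the edge exists.

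This suggests that the sample size should be about the square of the number of equations that can explain a missing edge. Arid and bow-free graphs offer many more equations than ancestral graphs. The work lies in showing that essentially all of them are hard to tell apart from an edge.

## 3 SMOOTHED LINEAR SEMs

### 3.1 Graphs and Parameters

An ADMG has directed and bidirected edges and no directed cycles. It is *bow-free* if each pair of vertices has at most one edge. It is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. A *c-tree* is a set $S$ of at least two vertices that is connected by bidirected edges inside $S$, and in which every vertex except one, the root, has a child in $S$. A graph is *arid* if it has no c-tree. Ancestral graphs are arid, and arid graphs are bow-free. The *skeleton* is the set of adjacent pairs, and $|G|$ is its size.

A linear structural equation model (SEM) for $G$ is $X=\delta^TX+\epsilon$ with $\epsilon\sim N(0,\beta)$. Here $\delta$ is supported on the directed edges, and $\beta$ is positive definite and supported on the diagonal and the bidirected edges. The model $\mathcal M(G)$ consists of the resulting covariances $\Sigma=(I-\delta)^{-T}\beta(I-\delta)^{-1}$.

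For bow-free $G$ we store all parameters in the symmetric matrix
$$\Theta=\delta+\delta^T+\beta-I .$$
If $D$ is the adjacency matrix of the directed edges, then $\delta=D\circ\Theta$, where $\circ$ is the entrywise product. We write $\Sigma_D(\Theta)$ for the covariance.

Let $\|A\|$ be the largest absolute row sum or column sum of $A$. This norm is submultiplicative, dominates the operator norm, and does not increase when entries are set to zero.

### 3.2 The Learning Problem

Fix $C\ge60$ and put $\tau=d^{-C}$. Given a class $\mathbb G$, data arise in three steps.

1. An adversary chooses $G\in\mathbb G$ and a *center*, which is a parameter matrix $\Theta_0$ for $G$ with $\|\Theta_0\|\le1/100$.
2. Each edge parameter and error variance receives independent noise, uniform on $[-\tau,\tau]$.
3. The learner sees $n$ independent samples from the resulting Gaussian distribution.

The covariance is always well conditioned. The parameters have a density, so faithfulness holds almost surely.

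An *error* is a pair that is adjacent in exactly one of $G$ and the learner's output. Let $r_n(\mathbb G)$ be the least $r$ such that some procedure makes at most $r$ errors with probability at least $2/3$, for every graph and center. Let $n^*(\mathbb G)$ be the least $n$ with $r_n(\mathbb G)=0$. Throughout, $d$ is sufficiently large, and asymptotics are as $d\to\infty$ with $C$ fixed.

## 4 SAMPLE COMPLEXITY OF SKELETON RECOVERY

| ADMG class | Number of tests $T$ | Sample size $n^*$ |
|---|---|---|
| Ancestral | $d^2\,4^d$ | $16^d\,d^{\pm O(1)}$ |
| Arid | $d^2\,d!\,(2d)^{2d}$ | $d^{(6+o(1))d}$ |
| Bow-free | $d^2\,d!\,2^{d(d-1)/2}$ | $2^{(1+o(1))d^2}$ |

*Table 1: Minimax sample size for exact skeleton recovery. $T$ bounds the number of equations needed to cover all explanations of a missing edge (Lemma 2).*

**Theorem 1.** *In the model of Section 3.2, $n^*$ is as given in Table 1. The lower bounds hold even if the learner is told that the skeleton is complete except possibly for one specified pair.*

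The two cases in this promise are a saturated model and a model with one equality restriction. So the lower bounds also apply to recovery of the equivalence class.

The idea of the proof is as follows. We hide a random label in the directed edges. A missing edge then forces $\Sigma_{uw}=x^TMy$, where $M$ depends on the label and $x,y$ are covariances of $u,w$ with the other variables. Random $x,y$ act as a hash function. If there are $N$ labels with well separated matrices, the hashed value looks continuous at all resolutions somewhat coarser than $1/N$. It is then impossible to notice the shift caused by adding $u\leftrightarrow w$. In each class we construct $N=T^{1-o(1)}$ such labels.

Some of these equations hold only in linear models. The separation of arid from ancestral graphs does not depend on such equations.

**Corollary 1.1.** *In the same model, $d^{(2-o(1))d}$ samples are needed to distinguish complete arid graphs from arid graphs with one missing edge whose absence implies a nonparametric Verma constraint, that is, an independence in a reweighted distribution.*

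Each missing edge reveals about $\frac12\log_2n$ bits of the label, and a graph can hold order $d^2$ bits. This lets us hide many missing edges at once.

**Theorem 2.** *In the model of Section 3.2,*
$$r_n(\mathbb G)=\Theta\big(d^2/\log n\big)$$
*for all three classes when $d^{12C+40}\le n\le2^{d/16}$. For bow-free graphs this holds when $d^{12C+40}\le n\le2^{d^2/1000}$.*

In particular, with polynomially many samples every procedure makes $\Omega(d^2/\log d)$ errors with probability above $1/3$ on some instance.

## 5 SCORE BASED RECOVERY

Let $\hat\Sigma$ be the sample second moment matrix. Define
$$\operatorname{dev}(\Sigma')=n\big[\operatorname{tr}(\Sigma'^{-1}\hat\Sigma)-\ln\det(\Sigma'^{-1}\hat\Sigma)-d\big]\ge0 .$$
Let $\hat G$ minimize, over $H\in\mathbb G$, the score
$$\inf_{\Sigma'\in\mathcal M(H)}\operatorname{dev}(\Sigma')+\lambda|H|,\qquad \lambda=\max\{\ln n,\;0.6d^2\}.$$

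**Theorem 3.** *In the model of Section 3.2, the following hold with probability $1-o(1)$, uniformly over graphs and centers.*

*(i) If $n\ge d^8T^2/\tau^2$, then $\hat G$ has the true skeleton.*

*(ii) If $d^{12C+40}\le n\le2^{d^2}$, then $\hat G$ makes at most $16d^2/\log_2n$ errors.*

For bow-free graphs, the sample size in (i) has $\ln n\ge0.6d^2$, so the score is the BIC up to a constant. The exact BIC optimum therefore attains the best possible exponent. We make no claim that it can be computed efficiently.

**Corollary 3.1.** *In the same model, if the learner is given the directed edges, then $d^{2C+12}$ samples suffice to find all bidirected edges.*

In our lower bounds, the two hypotheses have the same random directed edges. Corollary 3.1 thus shows that the disputed edges are strong enough to be detected from polynomially many samples. The exponential cost comes from not knowing which other edges are directed.

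## 6 CONCLUSION

Passing from ancestral to arid to bow-free graphs takes one change of constraint in an optimizer. In the smoothed model studied here, it raises the sample size for the skeleton from exponential to factorial to exponential in $d^2$. No change of score, constraint, or optimizer can avoid this.

The hard graphs are dense, and we have not optimized the constants $60$ and $1/100$. The lower bounds remain valid if more centers are allowed. The upper bounds use weak dependence and say nothing about orientations.

---

# APPENDIX

Appendix A studies parameters as functions of the covariance. Appendix B constructs the hard graphs. Appendix C proves the main results.

## A DETAILS OF THE PARAMETERIZATION

**Lemma 1.** *Let $D$ be a DAG, and write $\Sigma_D(\Theta)=I+\Theta+R_D(\Theta)$.*

*(a) On $\|\Theta\|\le0.03$, the map $R_D$ is $\frac15$-Lipschitz and $O(\|\Theta\|^2)$, and its derivative is $7$-Lipschitz.*

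*(b) For symmetric $E$ with $\|E\|\le0.02$, there is a unique $\Theta_D(E)$ of norm at most $0.025$ with $\Sigma_D(\Theta_D(E))=I+E$. The map $\Theta_D$ is smooth and $\frac54$-Lipschitz. The map $\Theta_D(E)-E$ is $\frac14$-Lipschitz and $O(\|E\|^2)$.*

*(c) If $H$ is bow-free with directed part $D$, $\|E\|\le0.02$, and $I+E\in\mathcal M(H)$, then $\Theta_D(E)$ is the only parameter matrix for $H$ that gives $I+E$.*

*Proof.* Since $\beta=(I-\delta)^T(I-\delta)+\Theta-\delta^T\delta$,
$$\Sigma_D(\Theta)-I=(I-\delta)^{-T}(\Theta-\delta^T\delta)(I-\delta)^{-1}.$$
Expanding the inverses gives $2j-1$ products of degree $j$ in $\Theta,\delta,\delta^T$. So $R_D$ and its derivatives are bounded by $q(r)=\sum_{j\ge2}(2j-1)r^j$ and its derivatives at $r=\|\Theta\|$. We have $q'(0.03)<1/5$ and $q''(0.03)<7$, which proves (a). Part (b) follows from the contraction $\Theta\mapsto E-R_D(\Theta)$ and the inverse function theorem.

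For (c), put $A=(I-\delta)^T$ and let $P$ be the parents of $v$. Bow-freeness gives $\beta_{Pv}=0$, that is,
$$[A\Sigma]_{PP}\,\delta_{Pv}=[A\Sigma]_{Pv}. \tag{1}$$
The rows of $A$ used here involve only the columns of $\delta$ indexed by $P$. By induction along a topological order, these columns agree with those of the solution in (b). That solution has $\|A\Sigma-I\|<1$, so $[A\Sigma]_{PP}$ is invertible and column $v$ agrees too. Finally, $\beta=A\Sigma A^T$. ∎

Write $\delta_D(E)=D\circ\Theta_D(E)$. A *test* for a pair $u,w$ is specified by two DAGs $D_1,D_2$. With $\delta_i=\delta_{D_i}(E)$, it is the function
$$F(E)=\big[(I-\delta_1)^T(I+E)(I-\delta_2)+\delta_1^T+\delta_2\big]_{uw}.$$
Expanding gives
$$F(E)=E_{uw}+\big[\delta_1^T(I+E)\delta_2-\delta_1^TE-E\delta_2\big]_{uw}. \tag{2}$$
On $\|E\|\le0.02$, each $\delta_i$ has norm at most $0.025$ and is $\frac54$-Lipschitz. Hence the bracket in (2) is $0.17$-Lipschitz.

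**Lemma 2.** *For each class there is a set of at most $T$ tests with the following property. If $H$ is in the class and $u,w$ are not adjacent in $H$, then some test for $u,w$ in the set vanishes whenever $I+E\in\mathcal M(H)$ and $\|E\|\le0.02$.*

*Proof.* It suffices to choose $D_1,D_2$ so that, on this part of $\mathcal M(H)$, column $u$ of $\delta_1$ and column $w$ of $\delta_2$ are the corresponding columns of the parameter $\delta$ for $H$. Then $F=\beta_{uw}+\delta_{wu}+\delta_{uw}=0$. There are fewer than $d^2$ pairs $u,w$.

*Bow-free graphs.* Take $D_1=D_2$ to be the directed part of $H$, and apply Lemma 1(c). There are at most $d!\,2^{d(d-1)/2}$ DAGs.

*Ancestral graphs.* Here $\epsilon_u$ is uncorrelated with the parents of $u$, so column $u$ of $\delta$ is a least squares coefficient. By (1), we may take $D_1$ to contain only the edges into $u$. Likewise $D_2$ contains only the edges into $w$. There are at most $4^d$ choices.

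*Arid graphs.* Fix a topological order $\prec$ of $H$ and a vertex $v$. Starting with the full vertex set $S_0$, define $S_{i+1}=S_i\setminus L_i$ as follows.

- If some vertex other than $v$ has no child in $S_i$, let $L_i$ consist of one such vertex (type 1).
- Otherwise, let $L_i$ be the vertices outside the bidirected component of $v$ in $H[S_i]$ (type 2).

As there is no c-tree, $L_i$ is nonempty until $S_i=\{v\}$.

We claim that $\Sigma$, $\prec$, and the typed layers $L_i$ determine $\epsilon_v$ as a linear form in $X$. Let $\mathcal E_i=\operatorname{span}\{\epsilon_x:x\in S_i\}$, so that $\mathcal E_0$ contains all linear forms.

For a type 1 layer $\{x\}$, the space $\mathcal E_{i+1}$ consists of the forms in $\mathcal E_i$ that do not involve $X_x$.

For a type 2 layer, apply Gram–Schmidt to $(\epsilon_x)_{x\in S_i}$ in the order $\prec$, using covariance as the inner product. Up to scaling, the result depends only on $\Sigma$ and the spaces
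$$\operatorname{span}\{\epsilon_y:y\in S_i,\ y\preceq x\}=\mathcal E_i\cap\operatorname{span}\{X_y:y\preceq x\}.$$
The errors in $L_i$ are uncorrelated with those in $S_{i+1}$. So the resulting vectors indexed by $S_{i+1}$ span $\mathcal E_{i+1}$.

Finally, $\epsilon_v$ is the form in the last space with coefficient one on $X_v$. This proves the claim.

Now define a complete bow-free graph $H^*$. Join $x\in L_i$ to every other $y\in S_i$, by a bidirected edge if $L_i$ has type 1 and by an edge directed along $\prec$ if it has type 2. Lemma 1(b) shows that $\Sigma\in\mathcal M(H^*)$. The argument for the claim used only three facts: $\prec$ is topological, type 1 layers have no children in $S_i$, and type 2 layers have no bidirected edge to $S_{i+1}$. All three hold in $H^*$, so $H^*$ gives the same $\epsilon_v$.

Use the directed parts of these graphs for $v=u$ and $v=w$. There are $d!$ orders, and at most $(2d)^d$ typed layerings for each of the two vertices. ∎

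## B CONSTRUCTION OF THE HARD GRAPHS

Partition the vertices into $V_0$, $\{u_1,\dots,u_a\}$, and $\{w_1,\dots,w_b\}$. We consider graphs in which the $u_i$ and $w_j$ have no children and the nonadjacent pairs are exactly the $ab$ pairs $u_iw_j$. Call these the *disputed pairs*. Adding all edges $u_i\leftrightarrow w_j$ preserves each class, because a c-tree contains at most one childless vertex.

Let $\Gamma=I+K$ be the covariance of $V_0$, and let $A=(I-\delta)^T$ be the matrix computed from $\Gamma$ for the graph on $V_0$. For a disputed pair $u,w$, put $x=\Sigma_{V_0u}$ and $y=\Sigma_{V_0w}$. By (1), the coefficients of $u$ are $L_ux$. Here $L_u$ is zero outside the rows indexed by the parents $P_u$ of $u$, and on those rows it equals
$$([A\Gamma]_{P_uP_u})^{-1}A_{P_u,\cdot}\,.$$
Defining $L_w$ in the same way, we obtain
$$\Sigma_{uw}=\beta_{uw}+x^TMy,\qquad M=L_u^T+L_w-L_u^T\Gamma L_w. \tag{3}$$
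Since $u$ and $w$ are childless, $\beta_{uw}$ affects no other entry of $\Sigma$.

By Lemma 1, $M$ is bounded and Lipschitz in $\Gamma$ for $\|K\|\le0.02$, with absolute constants. Also, for $z\notin P_u$,
$$\delta=D\circ K+O(\|K\|^2),\qquad (L_u)_{P_u,z}=-\big(I+O(\|K\|)\big)(\delta_{z,P_u})^T. \tag{4}$$

A *family* consists of $N$ labels, a matrix $\Gamma_0$ with $\|\Gamma_0-I\|\le1/d$, and one such graph for each tuple of labels $(\ell_1,\dots,\ell_a)$. We require that the matrix in (3) for $u_i,w_j$ be a function $M_{\ell_i}(\Gamma)$ of $\ell_i$ and $\Gamma$ alone.

Two labels are *$t$-separated* if the $t$-th largest singular value of $M_\ell(\Gamma_0)-M_{\ell'}(\Gamma_0)$ is at least $2d^{-17}$. The family is *hard* if:

- all distinct labels are $b$-separated; and
- at most $d^{-40b}N^2$ ordered pairs of distinct labels fail to be $2b$-separated.

**A rank criterion.** Put $\eta=d^{-7}$. Suppose a submatrix of the difference equals $\eta^jY$ up to entrywise error $O((d\eta)^{j+1})$, where $j\in\{0,1,2\}$ and $Y$ has integer entries of absolute value at most $d$. If $\operatorname{rank}Y\ge\max\{1,2t-2\}$, then the labels are $t$-separated.

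To see this, note that the product of the top $k$ singular values of $Y$ is at least $1$ for every $k\le\operatorname{rank}Y$, because some $k\times k$ minor is a nonzero integer. The largest singular value is at most $d^2$. So the $t$-th is at least $d^{-2}$. The error has operator norm $O(\eta^jd^{-3})$, and passing to a submatrix cannot increase singular values.

**Lemma 3.** *There are hard families with the following parameters.*

| | Class | $a$ | $b$ | $N$ |
|---|---|---|---|---|
| (i) | ancestral | $1$ | $1$ | $4^{d-4}$ |
| (ii) | arid | $1$ | $1$ | $d^{(3-o(1))d}$ |
| (iii) | bow-free | $1$ | $1$ | $2^{(1/2-o(1))d^2}$ |
| (iv) | ancestral | $\lfloor d/4\rfloor$ | any $b\le d/50$ | at least $2^{d/16}$ |
| (v) | bow-free | $1$ | any $b\le d/50$ | at least $2^{d^2/20}$ |

*Proof.* We list only the directed edges. Every other undisputed pair is bidirected. Unlisted entries of the symmetric matrix $K=\Gamma_0-I$ are zero, and in every case $\|K\|\le2d\eta$. We write $\mathbf 1_P$ for the indicator vector of $P$ and $J_P=\operatorname{diag}(\mathbf 1_P)$.

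**(i)** A label is a pair of parent sets $P_u,P_w\subseteq V_0$ with $1\in P_u\setminus P_w$ and $2\in P_w\setminus P_u$, where $1,2$ are fixed vertices. There are no other directed edges, so the graph is ancestral. Let every entry of $K$ be $\eta$.

Here $A=I$ and $L_u=J_{P_u}-J_{P_u}KJ_{P_u}+O(\|K\|^2)$. With $P=P_u\cup P_w$, substitution in (3) gives
$$M=J_P-\eta\mathbf 1_P\mathbf 1_P^T+\eta\,\mathbf 1_{P_w\setminus P_u}\mathbf 1_{P_u\setminus P_w}^T+O(\|K\|^2).$$
Distinct labels either have different $P$, or have the same $P$ and different third terms. So they are $1$-separated. For two random labels, the sets $P$ differ in at least two places except with probability $2^{-\Omega(d)}$. In that case the labels are $2$-separated.

**(ii)** Let $k=\lceil d/\ln d\rceil$. Split $V_0$ into $Q=\{q_1,\dots,q_k\}$, $P^1=\{p^1_1,\dots,p^1_k\}$, $P^2=\{p^2_1,\dots,p^2_k\}$, and the remainder $Z$. Write $p^1_{k+1}=u$ and $p^2_{k+1}=w$. A label assigns three numbers $c_z,t^1_z,t^2_z\in\{1,\dots,k\}$ to each $z\in Z$, so $N=k^{3|Z|}$. The directed edges are:

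- $q_i\to q_j$ for $i>j$;
- $z\to q_j$ for $j\le c_z$, and $q_j\to z$ for $j>c_z$;
- all edges from $Q$ to $P^1\cup P^2\cup\{u,w\}$;
- for $h=1,2$, the edges $p^h_i\to p^h_j$ for $i<j\le k+1$, and $z\to p^h_j$ for $j\le t^h_z$.

For a topological order, list $q_k,\dots,q_1$, insert each $z$ just before $q_{c_z}$, and append $P^1,P^2,u,w$.

Suppose $S$ is a c-tree. It avoids $Q$, which has no bidirected edges. Its root is not in $Z$, since all parents of $Z$ lie in $Q$. By symmetry, let the root lie in $P^1\cup\{u\}$. Then $S\subseteq Z\cup P^1\cup\{u\}$. Take the least $j$ with $p^1_j\in S$. This vertex has a bidirected neighbor in $S$, which must be some $z$ with $t^1_z<j$. Then $z$ has no child in $S$, a contradiction. So the graph is arid.

Set $K_{zv}=\eta$ for $z\in Z$ and $v\in V_0\setminus Z$. We have $P_u=Q\cup P^1$ and $P_w=Q\cup P^2$. By (3) and (4),
$$M_{zp^1_j}=-\eta\,\mathbb I(j\le t^1_z)+O(\|K\|^2),\qquad M_{p^2_jz}=-\eta\,\mathbb I(j\le t^2_z)+O(\|K\|^2).$$
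On $Z\times Z$, only the last term of (3) is nonzero. Its leading part counts common children in $P_u\cap P_w=Q$:
$$M_{zz'}=-\eta^2\min\{c_z,c_{z'}\}+O(\|K\|^3). \tag{5}$$
These three integer blocks determine the label, so distinct labels are $1$-separated. At most $3^{2d}$ matrices of the size of the first block have entries in $\{0,\pm1\}$ and rank at most one. So two random labels fail to be $2$-separated with probability at most $3^{2d}/k^{|Z|}$.

**(iii)** Let $g=\lfloor\log_2d\rfloor$ and $k=\lfloor(d-2)/(g+1)\rfloor$. In $V_0$, choose disjoint groups $Z_1,\dots,Z_k$ of size $g$, with union $Z$, and further vertices $p_1,\dots,p_k$. Include $p_j\to u$, and $z\to p_j$ for $z\in Z\setminus Z_j$. A label is any subset of the edges directed from $Z_i$ to $Z_j$, for $i<j$. Thus $\log_2N=g^2\binom k2=(\frac12-o(1))d^2$.

Number the vertices in each group by $r(z)\in\{0,\dots,g-1\}$. Set $K_{zz'}=\eta$ for distinct $z,z'\in Z$, and $K_{zp_j}=\eta2^{r(z)}$ for $z\in Z_j$. For $z'\in Z\setminus Z_j$ we have $\Gamma_{z'p_j}=0$, so
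$$[A\Gamma]_{z'p_j}=-\sum_{z\in Z_j}\delta_{zz'}\Gamma_{zp_j}=-\eta^2Y_{z'j}+O(\|K\|^3),\qquad Y_{z'j}=\sum_{z\in Z_j}2^{r(z)}D_{zz'}.$$
By (1), $\delta_{z'p_j}$ has the same expansion. For $z'\in Z_j$, both $\delta_{z'p_j}$ and $Y_{z'j}$ vanish. Since $w$ has no parents, $M=L_u^T$, and (4) gives
$$M_{z'p_j}=\eta^2Y_{z'j}+O(\|K\|^3).$$
The binary digits of $Y$ spell out the label, so distinct labels are $1$-separated. A rank one matrix is determined by a nonzero entry together with its row and column. Hence only $2^{O(d\log d)}$ differences have rank at most one, and all but a fraction $2^{-\Omega(d^2)}$ of pairs are $2$-separated.

**(iv)** Here $m=|V_0|\ge d/2$. By the Gilbert–Varshamov bound, there are $2^{m/8}$ subsets of $V_0$ at pairwise Hamming distance at least $m/4$. Let $\ell_i$ be such a subset, used as the parent set of $u_i$. There are no other directed edges, and $K=0$. Then $M_\ell=J_\ell$. Differences have rank at least $m/4\ge4b$.

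**(v)** Choose disjoint $Z,P\subseteq V_0$ of size $k=\lfloor d/3\rfloor$, and include all edges from $P$ to $u_1$. A label is a binary $k\times k$ matrix $Y$ that specifies the edges from $Z$ to $P$. Set $K_{zp}=\eta$ on $Z\times P$. By (4), $M_{ZP}=-\eta Y+O(\|K\|^2)$.

At most $2^{k^2/2}$ binary matrices have rank at most $k/4$ over $\mathbb F_2$, since each factors through $\lfloor k/4\rfloor$ dimensions. Greedy selection therefore gives at least $2^{k^2/2}$ labels whose differences have rank above $k/4\ge4b$. The same rank bound holds over $\mathbb R$. ∎

## C PROOFS

### C.1 The Lower Bound

**Proposition 1.** *Suppose a class contains a hard family and $n\le d^{-18}N^{2/b}$. Then there are two distributions over graphs and centers whose data distributions are at total variation distance $o(1)$. Under the first, exactly the $ab$ disputed pairs are nonadjacent. Under the second, the graph is complete.*

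*Proof.* **Step 1: the two hypotheses.** Choose the labels independently and uniformly. Let $H$ be the resulting graph and $D$ its directed part. Let $s$ list the entries of $\Sigma-I$ on and above the diagonal, omitting the disputed ones. Let $E(s)$ be the symmetric matrix with these entries and zeros at the disputed pairs.

Independently of the labels, draw $s=s_0+\rho v$, where $\rho=d^{-19}$ and $v$ has independent entries uniform on $[-1,1]$. The vector $s_0$ equals $\Gamma_0-I$ on $V_0\times V_0$. Between $V_0$ and the other vertices it has independent $N(0,\nu^2)$ entries, with $\nu=d^{-2}$. Its other entries are zero.

Let $\mathcal A$ be the event that all Gaussian entries are at most $d^{-3/2}$ in absolute value. It has probability $1-o(1)$, and on it $\|E(s)\|=o(1)$. On $\mathcal A$, take the center to be $\Theta_D(E(s))$ with its disputed entries set to zero. Otherwise take it to be zero.

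The first hypothesis uses the graph $H$. The second uses $H$ with all edges $u_i\leftrightarrow w_j$ added, and the same center.

Couple the hypotheses by using the same perturbation $\zeta$ for their common parameters. They then have the same undisputed entries $s'$. By (3), under the first hypothesis the disputed entries in row $u_i$ are $\phi_{\ell_i}(s')\in\mathbb R^b$, where
$$\phi_{\ell_i}(s)_j=x_i^TM_{\ell_i}(\Gamma)y_j$$
and $\Gamma,x_i,y_j$ are read from $s$. Under the second they are $\phi_{\ell_i}(s')+h_i$, with independent $h_i$ uniform on $[-\tau,\tau]^b$.

**Step 2: replacing $s'$ by $s$.** Condition on the labels, on $\zeta$, and on $s_0\in\mathcal A$. Then $s$ is uniform on a cube of half-width $\rho$ and dimension at most $d^2$. Also $s'=\Psi(s)$, where $\Psi(s)-s$ consists of the undisputed entries of
$$\zeta+R_D(\Theta+\zeta)-R_D(\Theta),\qquad \Theta=\Theta_D(E(s)).$$
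We have $\|\zeta\|\le d\tau$. By Lemma 1, $\Psi$ moves each coordinate by at most $2d\tau$, and $\Psi-\mathrm{id}$ is $9d\tau$-Lipschitz in the norm $\|E(\cdot)\|$.

So $\Psi$ is injective, and its Jacobian determinant has absolute value at least $(1-9d\tau)^{d^2}$. The density of $s'$ is therefore at most $1+O(d^3\tau)$ times the uniform density. Moreover, $s'$ leaves the cube with probability $O(d^3\tau/\rho)$. Thus replacing $s'$ by $s$ changes the joint law with the labels by $o(1)$ in total variation.

**Step 3: adding invisible noise.** Put $\omega=d^{-2}n^{-1/2}$. Under both hypotheses, add independent noise, uniform on $[-\omega,\omega]$, to each disputed entry. On $\mathcal A$ all covariances are within $o(1)$ of $I$. So the Kullback–Leibler divergence between the samples before and after this change is $O(nd^2\omega^2)=o(1)$. By Pinsker's inequality, the data distributions change by $o(1)$.

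Given $s$, the $a$ rows of disputed entries are independent. Fix a row, and let $f_s$ be its density under the first hypothesis, averaged over its label and the added noise. It now suffices to prove
$$\mathbb E\sup_{\|h\|_\infty\le\tau}\|f_s(\cdot-h)-f_s\|_1=o(1/d). \tag{6}$$
On $\mathcal A$, these densities are supported inside $(-\frac12,\frac12)^b$. We may therefore reduce modulo $\mathbb Z^b$ and prove (6) on the torus.

**Step 4: hashing.** For $\xi\in\mathbb Z^b$, the Fourier coefficient of $f_s$ is $\hat\mu_s(\xi)\hat U(\xi)$. Here $\mu_s$ is the law of $\phi_\ell(s)$ for uniform $\ell$, and $U$ is the uniform density on $[-\omega,\omega]^b$. Writing $t=\|\xi\|_\infty$, we have
$$|\hat U(\xi)|\le\min\{1,1/(\omega t)\},\qquad \sum_\xi|\hat U(\xi)|^2=(2\omega)^{-b}.$$

Condition on $v$, which fixes $\Gamma$, and put $\Delta=M_\ell(\Gamma)-M_{\ell'}(\Gamma)$. Then
$$\xi\cdot(\phi_\ell-\phi_{\ell'})=x^T\Delta\sum_j\xi_jy_j,$$
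where $x,y_1,\dots,y_b$ are independent Gaussian vectors with covariance $\nu^2I$. Integrating first over the $y_j$ and then over $x$ gives
$$\big|\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot(\phi_\ell-\phi_{\ell'})}\big|\le\prod_k\big(1+4\pi^2\nu^4\|\xi\|_2^2\,\sigma_k^2\big)^{-1/2},$$
where $\sigma_k$ are the singular values of $\Delta$. Nonzero means only decrease the left side.

Since $\|\Gamma-\Gamma_0\|\le d^{-18}$, labels that are $k$-separated have $\sigma_k\ge d^{-17}$. Put $\kappa=d^{-21}$. Averaging over pairs of labels yields, for $\xi\ne0$,
$$\mathbb E|\hat\mu_s(\xi)|^2\le\frac1N+d^{-40b}(\kappa t)^{-b}+(\kappa t)^{-2b}.$$

Let $B=d^{49}$, and let $g_s$ be the part of the Fourier series of $f_s$ with $t\le B$. At most $6^bt^{b-1}$ frequencies have a given value of $t\ge1$. By Parseval's identity,
$$\mathbb E\|f_s-g_s\|_2^2\le\frac1{N(2\omega)^b}+\Big(\frac{6d^{-40}}{\kappa}\Big)^bO\Big(\ln\frac1\omega\Big)+\Big(\frac6{\kappa^2B}\Big)^b=O(d^{-7}).$$
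For the first term, the assumption on $n$ gives $N\omega^b\ge d^{7b}$. For the second, $n\le N^2$ and $N\le2^{d^2}$ give $\ln(1/\omega)=O(d^2)$.

Bernstein's inequality states that a trigonometric polynomial $g$ of degree $B$ on $\mathbb R/\mathbb Z$ satisfies $\|g'\|_1\le2\pi B\|g\|_1$ (Zygmund, 1959, Chapter X). Applying it in each coordinate gives, for $\|h\|_\infty\le\tau$,
$$\|f_s(\cdot-h)-f_s\|_1\le2\|f_s-g_s\|_2+2\pi bB\tau\big(1+\|f_s-g_s\|_2\big).$$
The right side has expectation $O(d^{-3})$, which proves (6). ∎

An output with fewer than $ab/2$ errors identifies the hypothesis. So under the conditions of Proposition 1, every procedure achieves this with probability at most $\frac12+o(1)$ for some graph and center. In particular,
$$r_n\ge ab/2. \tag{7}$$

### C.2 The Upper Bound

*Proof of Theorem 3.* Let $G$ be the true graph, $\Theta$ its perturbed parameter matrix, and $\Sigma=I+E$ its covariance. Then $\|\Theta\|\le0.011$ and $\|E\|\le0.014$.

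**The fitted model.** Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14) expresses $\operatorname{dev}(\Sigma)$ as a $\chi^2$ variable with $\binom d2$ degrees of freedom plus
$$\sum_{i=1}^d\big(W_i-n-n\ln(W_i/n)\big),\qquad W_i\sim\chi^2_{n-i+1}.$$
Each summand lies between $0$ and $(W_i-n)^2/W_i$, and so has mean $O(1)$ when $n\ge d^2$. Hence $\operatorname{dev}(\Sigma)<0.6d^2\le\lambda$ with probability $1-o(1)$.

On this event, comparing the scores of $\hat G$ and $G$ shows that $|\hat G|\le|G|$. It also gives some $\Sigma'\in\mathcal M(\hat G)$ with $\operatorname{dev}(\Sigma')\le\lambda d^2$.

The deviance is $n\sum(\mu-1-\ln\mu)$, summed over the eigenvalues $\mu$ of $\Sigma'^{-1}\hat\Sigma$. So all these eigenvalues are $1+O(\sqrt{\lambda d^2/n})$, and the same holds for $\Sigma^{-1}\hat\Sigma$. Consequently
$$\|\Sigma'-\Sigma\|=O\big(\sqrt{\lambda d^3/n}\big). \tag{8}$$
Since $|\hat G|\le|G|$, the number of errors is at most twice the number of true edges that $\hat G$ misses.

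**Part (i).** Let $uw$ be a true edge and $F$ a test for it. Increase $\Theta_{uw}=\Theta_{wu}$ by $h>0$, keeping the other parameters fixed. By Lemma 1(a), $E_{uw}$ increases by at least $0.8h$, and $E$ changes by at most $1.2h$ in norm. By (2), $F$ increases by at least $h/2$. Therefore
$$\Pr(|F(E)|\le\omega)\le2\omega/\tau .$$

Take $\omega=\tau/(dT)$. With probability at least $1-2/d$, every test from Lemma 2 for a true edge exceeds $\omega$ in absolute value.

Because $\ln T=O(d^2)$, the assumption on $n$ makes (8) equal to $o(\omega)$. Tests are $2$-Lipschitz, so none of these tests vanishes at $\Sigma'$. By Lemma 2, $\hat G$ misses no true edge.

**Part (ii).** Take $\omega=n^{-1/3}$ and $r=\lceil8d^2/\log_2n\rceil$. Here $\lambda=O(d^2)$, so (8) is again $o(\omega)$. If $\hat G$ has directed part $D$, Lemma 1 shows that $|\Theta_D(E)_e|\le\omega$ for every true edge $e$ that it misses.

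Fix a DAG $D$ and a set $\mathcal R$ of $r$ true edges, and condition on the parameters outside $\mathcal R$. As a function of $\Theta$, the difference $\Theta_D(E)-\Theta$ is Lipschitz with constant $\frac14\cdot\frac65+\frac15=\frac12$. So any two parameter values with $|\Theta_D(E)_e|\le\omega$ for all $e\in\mathcal R$ are within $4d\omega$ of each other. This event therefore has probability at most $(2d\omega/\tau)^r$.

A union bound over $D$ and $\mathcal R$ gives probability at most
$$2^{d^2}(2d^3\omega/\tau)^r\le2^{d^2}n^{-r/4}\le2^{-d^2},$$
where we used $n\ge d^{12C+40}$. Outside this event, $\hat G$ misses fewer than $r$ edges, and so makes at most $16d^2/\log_2n$ errors. ∎

*Proof of Corollary 3.1.* Minimize the score over graphs with the given directed part $D$. One test per pair, with $D_1=D_2=D$, has the property in Lemma 2. The proof of Theorem 3(i) applies with $T=d^2$. ∎

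### C.3 The Minimax Results

*Proof of Theorem 1.* Theorem 3(i) gives $n^*\le\lceil d^{2C+8}T^2\rceil$. Applying (7) to families (i)–(iii) of Lemma 3 gives $n^*>d^{-18}N^2$, with only one disputed pair. Substituting the values of $T$ and $N$ gives Table 1. ∎

*Proof of Corollary 1.1.* Use family (ii) without $P^1$ and $P^2$, and fix $c_{z_0}=k$ for one $z_0\in Z$. The graphs remain arid, (5) still holds, and $N=k^{|Z|-1}=d^{(1-o(1))d}$.

Suppose two labels $c,c'$ differ at $z$. The difference of their integer matrices in (5) has principal minor $-(c_z-c'_z)^2\ne0$ on $\{z_0,z\}$. So all distinct labels are $2$-separated, and Proposition 1 applies.

The vertices of $Q$ have no bidirected edges. Dividing the joint density by $\prod_{q\in Q}p(q\mid\operatorname{pa}(q))$ therefore gives the distribution under intervention on $Q$. All parents of $u$ and $w$ lie in $Q$, and no bidirected edge joins $u$ to $w$. So they are independent in this distribution, without any linearity assumption. ∎

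*Proof of Theorem 2.* The upper bound is Theorem 3(ii). Since $n\ge d^{18}$, Proposition 1 applies whenever $b\log_2n\le\log_2N$.

For $n\le2^{d/16}$, use family (iv) with $b=\lfloor d/(16\log_2n)\rfloor$. Its graphs belong to all three classes.

For $2^{d/16}\le n\le2^{d^2/1000}$, use family (v) with $b=\lfloor d^2/(1000\log_2n)\rfloor$.

In both cases $1\le b\le d/50$ and $ab=\Omega(d^2/\log n)$. Inequality (7) completes the proof. ∎
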